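# On the Complexity of Breaking AIXI's Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a well-chosen reference machine and tie-breaking rule make AIXI limit computable without giving up exact optimality? For the recursive value function, Leike and Hutter obtained a limit-computable $\varepsilon$-optimal agent and placed the exactly optimal agent in $\Delta^0_3$. We prove lower bounds that hold for every universal mixture. Finite-lifetime AIXI, as a function of the lifetime and the history, is not limit computable under any tie-breaking rule. The oracles that compute some version of it are exactly those of PA degree over the halting problem. If ties are broken by a fixed order on the actions, it is Turing equivalent to the second jump. Under geometric discounting, each universal mixture admits a limit-computable optimal policy for only finitely many computable discount factors. All results concern the recursive value function and optimality at every history, with at least two actions, two observations, and the rewards $0$ and $1$.

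## 1 Introduction

The agent AIXI maximizes expected rewards under a mixture of all semicomputable environments [Hut05]. It is incomputable, so one asks for the next best thing: a program that may revise its choice of action finitely often and eventually settles on an optimal one. Leike and Hutter [LH15b] proposed this property, *limit computability*, as a requirement on an ideal agent.

They identified two obstacles. The first is that the iterative value function only counts interactions that never end, and it disappears with the recursive value function. The second is that two actions may have exactly the same value. Approximations to the two values can then overtake each other forever. Leike and Hutter avoid such *argmax ties* by accepting an $\varepsilon$-optimal agent.

Their lower bounds do not show that this concession is necessary. For the recursive value function they prove that AIXI is never computable and that it is $\Sigma^0_1$-hard on a particular machine. Both facts are compatible with limit computability. Their $\Pi^0_2$-hardness result uses a specially built environment and a prescribed tie-breaking rule. To our knowledge, the gap for universal mixtures has remained open, including in [Lei16, LH18].

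There are reasons to hope that $\varepsilon$ can be removed. Ties look like coincidences that a perturbation of the prior should destroy, and the reference machine has great influence on AIXI's behavior [LH15a]. Moreover, for a different environment class, defined by a reflective oracle, there is a limit-computable stochastic policy that is exactly Bayes-optimal [LTF16].

We show that there is no reference machine on which the result of [LH15b] holds with $\varepsilon=0$. Table 1 lists our bounds. For finite lifetimes they determine the required oracles exactly, and the answer is the same for every machine.

| Exactly optimal recursive AIXI | Lower bound in [LH15b] | This paper, for every universal mixture |
|---|---|---|
| Finite lifetime, any tie-breaking | incomputable; $\Sigma^0_1$-hard on some machine | an oracle computes some version iff it has PA degree over $\emptyset'$ (Theorem 8) |
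| Finite lifetime, fixed order on actions | the same | Turing equivalent to $\emptyset''$ (Corollary 9) |
| Geometric discounting, any tie-breaking | the same | limit computable for only finitely many computable discount factors (Theorem 10) |

**Table 1.** Results under Assumption 2. As in [LH15b], the lifetime is an input to the finite-lifetime agent.

The difficulty is that we do not get to design the mixture. We control one component of small weight, and the remaining components may be designed to break any tie that we create. We therefore attack many lifetimes, or many discount factors, at the same history. This leads to a game in which a player keeps at least one of finitely many quantities at zero against an opponent with much larger resources. Winning this game is the main step (Theorem 5).

Games against a universal machine are an established method in algorithmic information theory [MMSV10]. Our way of placing the game inside the mixture is modeled on the locking sequences of Blum and Blum [BB75]. The closest work on comparing universal probabilities is by Barmpalias and Lewis-Pye [BL17]. They show that the remaining errors in approximations to two halting probabilities have a limiting ratio, and that the difference is random, hence nonzero, unless this ratio is $1$. We do not use their theorem.

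## 2 Preliminaries

### 2.1 Oracles and Degrees

We write $\emptyset'$ for the halting problem and $\emptyset''$ for its jump. A function with discrete values is *limit computable* ($\Delta^0_2$) iff $\emptyset'$ computes it. It is $\Delta^0_3$ iff $\emptyset''$ computes it. A real-valued function is *lower semicomputable* iff it is the limit of a computable nondecreasing sequence of rational approximations.

A $\Pi^0_1(\emptyset')$ *class* is the set of infinite paths through a binary tree computable in $\emptyset'$. An oracle has *PA degree over* $\emptyset'$ iff it computes a member of every nonempty $\Pi^0_1(\emptyset')$ class. Every such oracle is strictly above $\emptyset'$. By the low basis theorem, some are strictly below $\emptyset''$ [JS72].

Let $\varphi^{\emptyset'}_n$ be the $n$-th partial function computable in $\emptyset'$. A total function $\psi$ is *diagonally noncomputable (DNC) over* $\emptyset'$ iff $\psi(n)\ne\varphi_n^{\emptyset'}(n)$ whenever the right side is defined. We use two classical theorems in relativized form.

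- **Jockusch's theorem** [Joc89]. An oracle that computes both $\emptyset'$ and a bounded function that is DNC over $\emptyset'$ has PA degree over $\emptyset'$.
- **Arslanov's criterion** [Ars81]. A $\Sigma^0_2$ set that computes both $\emptyset'$ and a function that is DNC over $\emptyset'$ is Turing equivalent to $\emptyset''$.

A standard argument removes one hypothesis from the first theorem.

**Lemma 1 (Bounded DNC Functions).** *Every bounded function that is DNC over $\emptyset'$ has PA degree over $\emptyset'$.*

*Proof.* Let $\psi$ be such a function, with values below $k$. It suffices to compute $\emptyset'$ from $\psi$. Given distinct binary strings $x_0,\dots,x_{k-1}$ of equal length, we can compute an index $n$ such that $\varphi_n^{\emptyset'}(n)=i$ if $x_i$ is a prefix of $\emptyset'$. Then $x_{\psi(n)}$ is not a prefix of $\emptyset'$.

By repeated elimination, $\psi$ computes for each length a list of fewer than $k$ strings that includes the correct prefix. The strings all of whose prefixes are listed form a $\psi$-computable tree with finitely many infinite paths. Each path is isolated and hence computable in $\psi$, and one of them is $\emptyset'$. ∎

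### 2.2 Environments and Universal Mixtures

In each time step the agent takes an action from $\mathcal A$ and receives a percept from $\mathcal E$. A percept is a pair of an observation and a reward.

**Assumption 2.** The sets $\mathcal A$ and $\mathcal E$ are finite, and rewards are rationals in $[0,1]$. There are two distinct actions $\alpha$ and $\beta$, and $\mathcal E\supseteq\{0,1\}\times\{0,1\}$.

A *history* is a string $g\in(\mathcal A\times\mathcal E)^*$. Its length is $|g|$ and its last reward is $r(g)$. The empty history is $\epsilon$. An *environment* is a chronological conditional semimeasure, and we abbreviate $\nu(e_{1:t}\parallel a_{1:t})$ to $\nu(a_1e_1\dots a_te_t)$. Thus $\nu$ maps histories to $[0,1]$ and satisfies
$$\nu(g)\ge\sum_{e\in\mathcal E}\nu(gae)\qquad\text{for all } g \text{ and all } a\in\mathcal A.$$

Let $\mathcal M$ be the class of lower semicomputable environments. In its standard numbering, program $k$ enumerates a nondecreasing sequence of finitely supported rational environments. We write $\mu_{k,s}$ for its output after $s$ steps and $\mu_k$ for the limit. By the recursion theorem, a program may use its own index.

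**Definition 3 (Universal Mixture).** An environment $\xi\in\mathcal M$ is a *universal mixture* iff for every $\nu\in\mathcal M$ there is an integer $C\ge1$ such that $\xi-\nu/C$ is nonnegative and lower semicomputable.

Every sum $\sum_\nu w_\nu\nu$ over an effective enumeration of $\mathcal M$ with positive lower semicomputable weights of total at most $1$ has this property: take $C\ge 1/w_\nu$. So the definition covers the mixture of [LH15b] for every reference machine. A universal mixture is positive on all histories.

### 2.3 The Agent AIXI

Fix a universal mixture $\xi$. A *policy* maps histories to actions. Given summable weights $\gamma_1,\gamma_2,\ldots\ge0$, counted from the current time step, define
$$Q_\gamma(h,a):=\sup_{\pi:\,\pi(\epsilon)=a}\ \sum_g\gamma_{|g|}\,r(g)\,\xi(hg).\tag{1}$$
The sum is over the nonempty continuations $g$ whose actions are chosen by $\pi$. Lifetime $m$ corresponds to $\gamma_t=1$ for $t\le m-|h|$ and $\gamma_t=0$ afterwards. Geometric discounting with factor $q\in(0,1)$ corresponds to $\gamma_t=q^t$.

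Up to a positive factor independent of $a$, (1) is the recursive value $W^*_\xi(ha)$ of [LH15b]. As there, a policy is *optimal* iff it attains the optimal value at every history. Equivalently, at every history $h$ it chooses a maximizer of $Q_\gamma(h,\cdot)$. There is an *argmax tie* if the maximizer is not unique.

For one lifetime, a finite table describes an optimal policy. Following [LH15b], we therefore make the lifetime an input. A *version of* $\mathrm{AIXI}_{\mathrm{LT}}$ is any function $\pi(m,h)$ such that $\pi(m,\cdot)$ is optimal for lifetime $m$, for every $m$. Versions differ only in how they break ties.

## 3 The Complexity of Exactly Optimal AIXI

### 3.1 Upper Bounds

The second part of the next proposition is a slight sharpening of the $\Delta^0_3$ bound in [LH15b].

**Proposition 4 (Oracles That Suffice).** *Every oracle of PA degree over $\emptyset'$ computes a version of $\mathrm{AIXI}_{\mathrm{LT}}$. A version that breaks ties by a fixed order on $\mathcal A$ is Turing equivalent to a $\Sigma^0_2$ set.*

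*Proof.* The values (1) are lower semicomputable uniformly in $m$, $h$, and $a$. A strict inequality between two such numbers is recursively enumerable in $\emptyset'$. Thus $\emptyset'$ enumerates the triples $(m,h,a)$ for which $a$ is not a maximizer. The functions that avoid all these triples form, in binary encoding, a nonempty $\Pi^0_1(\emptyset')$ class.

Now suppose $\pi$ picks the first maximizer in a fixed order. Then $\pi(m,h)$ is outside the first $i$ actions iff the best later action is strictly better than all of the first $i$. The set of these triples $(m,h,i)$ is $\Sigma^0_2$ and Turing equivalent to $\pi$. ∎

### 3.2 The Tie Game

A *board* consists of a finite set $F$ of *gauges* and a finite set $J$ of *controls*. Each control $j$ has a sign $\chi_j\in\{-1,+1\}$ and a support $S_j\subseteq F$. A position consists of rational numbers $u_j,v_j\ge0$ and $\theta_f$, all initially zero. The *reading* of gauge $f$ is
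$$\theta_f+\sum_{j:\,f\in S_j}\chi_j(u_j+v_j).\tag{2}$$

In each round the *opponent* may increase the $v_j$ and change the $\theta_f$ arbitrarily. Then the *player* may increase the $u_j$. We call an increase of $u_j$ or $v_j$ a *push* on control $j$.

The opponent is *$(C,\eta)$-bounded up to round $s$* iff after each of its first $s$ moves

- $u_j+v_j\le Cu_j+\eta$ for every control $j$, and
- the total variation of each $\theta_f$ so far is at most $\eta$.

In our application, a gauge compares $\alpha$ with $\beta$ under one lifetime or discount factor. The player is our component of the mixture, and the opponent is the rest.

**Theorem 5 (The Tie Game).** *For every integer $C\ge1$ there are a board, an integer $K$, and a computable strategy for the player with the following properties.*

1. *At the end of every round, some gauge reads zero.*
2. *For every $\eta>0$, if the opponent is $(C,\eta)$-bounded up to round $s$, then $\sum_j u_j\le K\eta$ at the end of round $s$.*

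We prove this in Section 4.

### 3.3 Locking a Universal Mixture

To apply Theorem 5, we need the rest of the mixture to be a bounded opponent. We find a history at which one component has almost the largest posterior weight it will ever have. From there on the mixture must imitate that component, since otherwise the weight would grow further.

**Lemma 6 (Locking).** *For every universal mixture $\xi$ there is an integer $C\ge1$ with the following property. For every $T\ge1$ and rational $\delta>0$ there are a rational $b>0$ and a computable sequence of histories $h_k$ such that $\xi_k(g):=\xi(h_kg)/b$ satisfies $\xi_k(\epsilon)\le1+\delta$ and, for $1\le|g|\le T$:*

*(a) $\xi_k(g)-\mu_k(g)/C$ is nonnegative and lower semicomputable, uniformly in $k$ and $g$;*

*(b) $\xi_k(g)\ge\mu_k(g)$ if $|g|=T$;*

*(c) $\xi_k(g)\le\mu_k(g)+\delta$.*

*Proof.* We define an environment $\nu$ that runs in blocks. A block begins with a *header*, in which the agent plays $\alpha$ some number of times and then another action. All percepts in the header are $(0,0)$. The number of $\alpha$'s encodes a pair $(k,T)$ with $T\ge1$. In the *body* of the block, $\nu$ runs $\mu_k$ from the empty history for $T$ steps.

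Formally, $\nu(h)$ is zero if a header percept is wrong. Otherwise it is the product of the numbers $\mu_k(g)$ over the nonempty bodies $g$ in $h$, the last of which may be incomplete. Then $\nu\in\mathcal M$. Let $C$ be its constant from Definition 3. It does not depend on $T$ or $\delta$.

Let $\rho$ be the infimum of $\xi(h)/\nu(h)$ over the histories that consist of complete blocks and have $\nu(h)>0$. The empty history is among them, so $1/C\le\rho\le1$. Choose such a history $h^*$ with $\xi(h^*)<(1+\delta)\rho\,\nu(h^*)$, and a rational $b$ with
$$\frac{\xi(h^*)}{1+\delta}<b\le\rho\,\nu(h^*).$$

Let $h'_k$ be $h^*$ followed by the header for $(k,T)$, and put $\xi'_k(g):=\xi(h'_kg)/b$. Then $\xi'_k(\epsilon)\le1+\delta$. Property (b) holds for $\xi'_k$ by the definition of $\rho$. Property (a) holds because $b\le\nu(h^*)$ and
$$\xi(h'_kg)-\frac bC\mu_k(g)=\Big(\xi-\frac\nu C\Big)(h'_kg)+\frac{\nu(h^*)-b}{C}\,\mu_k(g).$$

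To obtain (c), we use the recursion theorem to compute from $k$ a program $k'$ that acts as follows. At stage $s$ it checks whether the stage-$s$ approximation to $\xi'_{k'}(g)$ exceeds $\mu_{k,s}(g)+\delta$ for some $g$ with $1\le|g|\le T$. If not, it outputs $\mu_{k,s}$. If so, it outputs a completion $\bar\mu$ of $\mu_{k,s}$ and stops.

The completion has $\bar\mu(\epsilon)=1$. Going through the histories $x$ with $|x|<T$ in order of length, and through all actions $a$, it gives the missing mass after $xa$ to a percept $e$ for which $xae$ is not a prefix of $g$. So $\bar\mu$ loses no mass up to time $T$, and $\bar\mu(g)=\mu_{k,s}(g)$.

Suppose the completion occurs. By (b) and the semimeasure inequality, $\xi'_{k'}\ge\bar\mu$ on all histories of length at most $T$. At $g$ the excess is greater than $\delta$. Summing over the histories with the same length and actions as $g$ gives $\xi'_{k'}(\epsilon)>1+\delta$, a contradiction.

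Hence the completion never occurs. Therefore $\mu_{k'}=\mu_k$, and letting $s\to\infty$ shows that $h_k:=h'_{k'}$ also satisfies (c). ∎

### 3.4 Lower Bounds

Fix a universal mixture $\xi$. Take $C$ from Lemma 6, and take the board, the constant $K$, and the strategy from Theorem 5. Write $F=\{1,\dots,N\}$. The number $N$ depends only on $\xi$. By adding controls with empty support, which the strategy ignores, we may assume $J=\{0,1\}^\ell$. Put $\tau:=\ell+2$.

We treat two families of weights $\gamma^1,\dots,\gamma^N$ together.

- **Finite lifetime:** $\gamma^f_t=1$ for $t\le\tau+f$, and $\gamma^f_t=0$ afterwards.
- **Geometric discounting:** $\gamma^f_t=q_f^{\,t-\tau}$, where $q_1,\dots,q_N\in(0,1)$ are any distinct computable reals.

In both cases $\gamma^f_\tau=1$, and the matrix $(\gamma^f_{\tau+i})_{1\le f,i\le N}$ is invertible. It is triangular in the first case and a Vandermonde matrix with rescaled rows in the second. We write $Q_f$ for $Q_{\gamma^f}$.

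The next proposition says that any convergent guess at the $N$ preferred actions can be made strictly wrong.

**Proposition 7 (Diagonalization).** *Fix one of these families, and let $\sigma:\mathbb N^2\to\{-1,+1\}^N$ be computable. There is a computable sequence of histories $h(n)$ such that for every $n$:*

1. *For every $f$, each maximizer of $Q_f(h(n),\cdot)$ is $\alpha$ or $\beta$.*
2. *If $\sigma^*=\lim_s\sigma(n,s)$ exists, then for some $f$,*
$$\sigma^*_f\cdot\big(Q_f(h(n),\alpha)-Q_f(h(n),\beta)\big)<0.$$

The environment in the proof draws a random control $j$ and offers the agent a small prize for it. Later rewards make the offer worth taking under $\gamma^f$ exactly if $f\in S_j$. Prizes for positive controls lie behind the first action $\alpha$, and prizes for negative controls lie behind $\beta$. So the difference between the two action values has the form (2).

*Proof.* **The environment.** By invertibility, scaling, and the density of the rationals, there are rationals $\zeta_{j,i}\in[-\frac12,\frac12]$ such that
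$$\sum_{i=1}^N\gamma^f_{\tau+i}\,\zeta_{j,i}\quad\text{is positive if } f\in S_j\text{ and negative otherwise.}\tag{3}$$
For a vector $u$ with $0\le Cu_j\le2^{-\ell-1}$, define the environment $\mu^u$ as follows.

- At time $1$, action $\alpha$ selects side $+1$ and action $\beta$ selects side $-1$. The percept is $(0,0)$.
- At times $2,\dots,\ell+1$, action $\alpha$ yields a fair random bit as observation and reward $0$. These bits spell a control $j$.
- At time $\tau$, action $\alpha$ *takes* $j$ and action $\beta$ *skips* it. In both cases the percept $(0,0)$ has probability $\frac12$. If $j$ is taken and the side is $\chi_j$, the percept $(1,1)$ has probability $2^\ell Cu_j$. With the remaining probability the environment ends.
- After the percept $(0,0)$ at time $\tau$, the observation at each time $\tau+i$ with $1\le i\le N$ is $0$. Whatever the action, the reward is $1$ with probability $\frac12+\zeta_{j,i}$ if $j$ was taken, and with probability $\frac12$ if it was skipped. Otherwise the reward is $0$.

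After an action not listed above, after the percept $(1,1)$, and after time $\tau+N$, all further percepts are $(0,0)$. Let $g_j$ be the history that selects side $\chi_j$, spells $j$, takes it, and ends in $(1,1)$. Then $\mu^u(g_j)=Cu_j$.

Call a policy *$f$-correct* if it selects a side, plays $\alpha$ while any control $j$ is being spelled, and takes $j$ iff $f\in S_j$. Let $V^\pi_f:=\sum_g\gamma^f_{|g|}r(g)\mu^0(g)$, summed over the nonempty histories consistent with $\pi$. By (3), all $f$-correct policies, on either side, have the same value $G_f>0$. Moreover, there is a $\kappa>0$ such that $V^\pi_f\le G_f-\kappa$ for every $f$ and every policy that is not $f$-correct. Indeed, only finitely many decisions affect the value, and each incorrect one lowers it.

Choose a rational $\eta>0$ with
$$(CK+|J|+1)\,\eta<\min\{\kappa,2^{-\ell-1}\}.\tag{4}$$
Then choose $T\ge\tau+N$ and a rational $\delta\in(0,\eta]$ such that for all $f$,
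$$\delta\sum_{t\le T}\gamma^f_t|\mathcal E|^t+2\sum_{t>T}\gamma^f_t\le\frac\eta8.\tag{5}$$
We let $\mu^u$ end after time $T$, and we apply Lemma 6 to $T$ and $\delta$.

**The action values.** Suppose $\mu_k=\mu^u$ for some $u$ with $\sum_ju_j\le K\eta$. Consider a history $g$ with $1\le|g|\le T$ and $r(g)>0$ that is none of the $g_j$. Then $\mu^u(g)=\mu^0(g)$. If this mass is positive, then $|g|>\tau$, so none of it is lost before time $T$. Parts (b) and (c) of Lemma 6 give
$$\mu^0(g)\le\xi_k(g)\le\mu^0(g)+\delta.$$

Let $Z^\pi_f$ be the sum $\sum_g\gamma^f_{|g|}r(g)\xi_k(g)$ for the policy $\pi$, with the histories $g_j$ left out. By (5) and $\xi_k(\epsilon)\le2$,
$$V^\pi_f\le Z^\pi_f\le V^\pi_f+\eta/8.$$
The omitted terms total at most $\sum_j(Cu_j+\delta)\le(CK+|J|)\eta$. By (4), the full sum is at least $G_f$ for every $f$-correct policy, and its supremum over all other policies is less than $G_f$. In particular, only $\alpha$ and $\beta$ can maximize $Q_f(h_k,\cdot)$.

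Let $Z_f^+$ and $Z_f^-$ be the suprema of $Z^\pi_f$ over the $f$-correct policies on sides $+1$ and $-1$. They lie in $[G_f,G_f+\eta/8]$. An $f$-correct policy is consistent with $g_j$ iff its side is $\chi_j$ and $f\in S_j$. Hence
$$\frac{Q_f(h_k,\alpha)-Q_f(h_k,\beta)}{b}=Z^+_f-Z^-_f+\sum_{j:\,f\in S_j}\chi_j\,\xi_k(g_j).\tag{6}$$

For arbitrary $k$, the numbers $Z^\pm_f$ are still defined. They are lower semicomputable uniformly in $k$, because they are suprema of finite sums over finite policy trees. Fix rationals $G'_f\in[G_f-\eta/8,G_f]$. Let $Z^\pm_{f,s}$ be the maximum of $G'_f$ and the stage-$s$ approximation to $Z^\pm_f$. Let $v_{j,s}\ge0$ be the stage-$s$ approximation to $\xi_k(g_j)-\mu_k(g_j)/C$ given by Lemma 6(a).

**Playing the game.** By the recursion theorem we can compute from $n$ the index $k$ of the following program. It first outputs $\mu^0$ and then simulates the tie game. In round $s$ it makes the opponent's move
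$$v_j:=v_{j,s},\qquad\theta_f:=Z^+_{f,s}-Z^-_{f,s}+\sigma(n,s)_f\,2^{-c_s}\frac\eta8,$$
where $c_s$ is the number of changes of $\sigma(n,\cdot)$ up to stage $s$. If this move violates $(C,\eta)$-boundedness, the program stops. Otherwise it answers with the player's strategy and outputs $\mu^u$ for the new vector $u$. We set $h(n):=h_k$.

By Theorem 5, every output has $\sum_ju_j\le K\eta$. Whether or not the program stops, $\mu_k=\mu^u$ for a vector $u$ with this bound. So the preceding analysis applies, which proves claim 1.

In fact the program never stops. If it stopped in round $s$, the current $u$ would be final, and Lemma 6 would give
$$u_j+v_{j,s}\le\xi_k(g_j)\le Cu_j+\eta.$$
Each sequence $Z^\pm_{f,s}-G'_f$ is nondecreasing and stays in $[0,\eta/4]$. The last term of $\theta_f$ has total variation at most $2\sum_{c\ge0}2^{-c}\eta/8=\eta/2$. So $\theta_f$ has total variation at most $\eta$, and the move is no violation.

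Finally, suppose $\sigma(n,s)$ converges to $\sigma^*$ after $c$ changes. Then $u_j+v_{j,s}$ converges to $\xi_k(g_j)$, and every reading converges. Some gauge $f$ reads zero at the end of infinitely many rounds, so its reading converges to zero. By (6),
$$Q_f(h(n),\alpha)-Q_f(h(n),\beta)=-\sigma^*_f\,2^{-c}\,b\eta/8.$$
This proves claim 2. ∎

**Theorem 8 (Complexity of Finite-Lifetime AIXI).** *Under Assumption 2, let $\xi$ be any universal mixture. An oracle computes a version of recursive $\mathrm{AIXI}_{\mathrm{LT}}$ if and only if it has PA degree over $\emptyset'$. In particular, no version is limit computable.*

*Proof.* One direction is Proposition 4. For the other, identify $\{-1,+1\}^N$ with $\{0,\dots,2^N-1\}$. Run oracle machine $n$ on input $n$ for $s$ steps with the stage-$s$ approximation to $\emptyset'$. Let $\sigma(n,s)$ be the output if there is one in this range, and a default value otherwise. Then $\sigma(n,s)$ converges to $\varphi_n^{\emptyset'}(n)$ whenever the latter is defined and in range.

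Take $h(n)$ from Proposition 7 for the finite-lifetime family. Given a version $\pi$, define $\psi(n)\in\{-1,+1\}^N$ by
$$\psi(n)_f=+1\quad:\Longleftrightarrow\quad\pi\big(|h(n)|+\tau+f,\ h(n)\big)=\alpha.$$
Suppose $\varphi_n^{\emptyset'}(n)=\sigma^*$ is in range, and take $f$ as in Proposition 7. If $\sigma^*_f=+1$, the unique maximizer is $\beta$. If $\sigma^*_f=-1$, it is $\alpha$. In both cases $\psi(n)_f\ne\sigma^*_f$. So $\pi$ computes a bounded function that is DNC over $\emptyset'$, and Lemma 1 applies. ∎

**Corollary 9 (Fixed Tie-Breaking).** *Under Assumption 2 and for every universal mixture, recursive $\mathrm{AIXI}_{\mathrm{LT}}$ with ties broken by a fixed order on $\mathcal A$ is Turing equivalent to $\emptyset''$.*

*Proof.* By Proposition 4 it is Turing equivalent to a $\Sigma^0_2$ set. By Theorem 8 and its proof, it computes $\emptyset'$ and a function that is DNC over $\emptyset'$. Now apply Arslanov's criterion. ∎

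**Theorem 10 (Complexity of Geometrically Discounted AIXI).** *Under Assumption 2, for every universal mixture $\xi$ there is an $N$ with the following property. Let $q_1,\dots,q_N\in(0,1)$ be distinct computable reals, and let $\pi_f$ be any $\xi$-optimal policy for the recursive value function with discount factor $q_f$. Then the join of $\pi_1,\dots,\pi_N$ has PA degree over $\emptyset'$. Hence fewer than $N$ computable discount factors admit a limit-computable optimal policy.*

*Proof.* Use the same $\sigma$ as in Theorem 8, and apply Proposition 7 to the geometric family. Set $\psi(n)_f=+1$ iff $\pi_f(h(n))=\alpha$. As before, $\psi$ is bounded and DNC over $\emptyset'$, so Lemma 1 gives the first claim. The second follows because a finite join of limit-computable functions is limit computable. ∎

## 4 Winning the Tie Game

This section proves Theorem 5. The opponent can outspend the player on each control, but apart from the allowance $\eta$ it can only use controls that the player has used.

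Our board has $d$ levels. The player raises all levels with the same pushes. To hold a level below zero, the opponent must push downward, and it earns the right to do so by making the player correct an overshoot above zero. In each round the player corrects only one level and replaces all lower levels for free. So the opponent has to earn its budgets for the different levels in different rounds. For large $d$ it cannot afford them all.

### 4.1 The Board

Choose an integer $B$ with $\ln B\ge16C^2$, and put
$$d:=16BC,\qquad R:=d^2\,2^d,\qquad L_i:=2^{d-i}\quad(1\le i\le d).$$
A further integer $n$ will be fixed at the end of the proof.

Take $R^d$ complete $n$-ary trees with $2d+2$ layers each. From the leaves to the roots, the layers of this forest are called
$$U_0,\ D_0,\ U_1,\ D_1,\ \dots,\ U_d,\ D_d.$$
The gauges are the leaves. Each control is a nonempty set of nodes in distinct trees, and its support is the set of leaves at or below these nodes. The board has all controls of the following three kinds.

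- A *pump* has sign $+1$. Its nodes lie in $U_1\cup\dots\cup U_d$, with at most $L_i$ of them in $U_i$.
- A *drain of level $i$*, for $1\le i\le d$, has sign $-1$. Its nodes lie in $D_i$.
- A *trim* is a single node of $U_0$, with sign $+1$, or a single node of $D_0$, with sign $-1$.

The *load* of a node is the sum of $\chi_j(u_j+v_j)$ over the controls that contain it. Loads only rise in the layers $U_i$ and only fall in the layers $D_i$.

The *value* of a leaf is its reading. The value of a node in $D_i$ is the minimum of its children's values. The value of a node in $U_i$ with $i\ge1$ is their maximum. So from every node there is a path of constant value down to a leaf.

The *inner value* of a node is its value minus its own load and the loads of its ancestors. At a leaf $f$ it equals $\theta_f$. At any other node it is the minimum or maximum, over the children, of inner value plus load.

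Consider finitely many rounds of a play in which the opponent is $(C,\eta)$-bounded. Let $M$ be the total of all pushes by both sides, and put
$$E:=(|F|+|J|)\,\eta+M/n.$$
The constants in $O(\cdot)$ below depend only on $C$, $B$, $d$, and $R$. They do not depend on $n$, on $\eta$, or on the play.

**Lemma 11 (Inner Values Move Slowly).** *The total variation of the inner values, summed over all nodes, is $O(E)$.*

*Proof.* Consider a node in $D_i$. Let $t$ be the summed variation of its children's inner values, and let $\Lambda$ be the sum of their final loads. These loads only rise, so the node's inner value has downward variation at most $t$. It starts at zero. It ends at most at $t+\Lambda/n$, since a minimum is at most an average. Its total variation is therefore at most $3t+\Lambda/n$. The nodes of $U_i$ with $i\ge1$ are symmetric.

The absolute loads in one layer sum to at most $R^dM$. So if one layer has summed variation $t$, the next has at most $3t+R^dM/n$. The leaves have at most $|F|\eta$, and there are $2d+2$ layers. ∎

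### 4.2 The Strategy

For each $i=1,\dots,d$ the player keeps a *pool* of $R^i$ nodes of $U_i$ in distinct trees. With each member it stores a number, called its *entry*. Initially the pools are arbitrary and all entries are zero. Entries change only as described below.

After the opponent's move in round $s$, the player performs five steps.

1. **Read.** Set every entry to the current value of its node. Let $x_s$ be the total push on pumps, by both sides, since the previous Read step or the start of the game.

2. **Pour.** Let $\Delta_i$ be the sum of the absolute values of the negative entries of pool $i$, and put
$$p_s:=\max\Big\{\frac{x_s}{4C},\ \min_i\frac{\Delta_i}{L_i}\Big\}.$$
In each pool $i$, raise the lowest entries to a common height, adding $\min\{\Delta_i,L_ip_s\}$ in total. Only negative entries rise, and none rises above zero. Use pumps, as explained below, to add the same amounts to the loads of these members. Let $\rho_{i,s}$ be the rise of the smallest entry of pool $i$.

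3. **Drain.** Let $i=i_s$ be the largest index with $\Delta_i\le L_ip_s$. All entries of pool $i$ are now nonnegative. Let $a$ be the $R^{i-1}$-th smallest. Push the drain formed by the parents of pool $i$ by $a$, and subtract $a$ from the entries of this pool. Raise each of its entries that became negative to zero, pushing the one-node pump at that member by the same amount.

4. **Restart.** Choose $R^{i-1}$ members of pool $i$ with entry zero. From each, choose a path of constant value to a leaf. For $1\le i'<i$, replace pool $i'$ by the $U_{i'}$-nodes on $R^{i'}$ of these paths, and set their entries to zero.

5. **Trim.** Take the leaf at the end of one of these paths. Push its trim or its parent's trim so that it reads zero.

The Pour step needs a total push of at most $p':=p_s+\sum_i\rho_{i,s}$. To see this, suppose $p'>0$ and arrange the required amounts in a matrix with one row per level and one column per tree. After division by $p'$, row $i$ sums to at most $L_i$ and each column sums to at most $1$. The nonnegative matrices with these bounds form a polytope with integral vertices, because incidence matrices of bipartite graphs are totally unimodular [Sch86, Ch. 19]. Each nonzero vertex used in a convex decomposition of our matrix is a pump. The player computes a rational decomposition and pushes these pumps accordingly.

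The pumps in the Drain step cost at most $R^{i-1}a$.

The Trim step costs at most twice the total push in steps 2 and 3. Indeed, the chosen leaf has the value of a member of pool $i$ whose entry is now zero. Value and entry agreed at the Read step, and each has since moved by at most that total push.

The strategy is computable, and the Trim step guarantees part 1 of Theorem 5.

### 4.3 The Cost of the Strategy

We use the following totals over the rounds under consideration.

| Symbol | Meaning |
|---|---|
| $P$ | the player's total push on pumps |
| $a_i$ | the player's total push on drains of level $i$ |
| $X_i$ | the sum of $x_s$ over the rounds with $i_s=i$ |
| $X$ | $\sum_iX_i$ |
| $A$ | the sum of $p_s$ over the rounds with $p_s>x_s/(4C)$ |
| $\delta_i$ | the sum over all Read steps of the largest decrease of an entry of pool $i$ (zero if none decreases) |

Let $\omega_s$ be the variation of the inner values, summed over all nodes, between the Read step of round $s$ and the previous one (or the start). By Lemma 11, $\sum_s\omega_s=O(E)$.

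**Lemma 12 (Effect of Reading).** *In the Read step of round $s$, the increases of the entries of pool $i$ sum to at most $2L_ix_s+\omega_s$. Moreover,*
$$\delta_i\le C\sum_{l\ge i}a_l+O(E).\tag{7}$$

*Proof.* The value of a member of pool $i$ is its inner value plus loads in the layers $U_l$ and $D_l$ with $l\ge i$. Steps 2 and 3 record some of the changes of these loads in its entry. If the pool was not replaced in the previous round, the difference between value and entry therefore has three parts:

- unrecorded pushes on pumps that meet the member's path to the root;
- unrecorded pushes on drains of level at least $i$ that meet this path, with negative sign;
- the change of its inner value.

All three arose since the previous Read step.

If the pool was replaced, then at the moment of replacement the member had the same value as its ancestor in pool $i_{s-1}>i$. Both had entry zero. We apply the decomposition to this ancestor up to that moment and to the member afterwards. This gives three parts of the same kinds, again involving only layers of level at least $i$.

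The members lie in distinct trees, and a pump has fewer than $2L_i$ nodes in the layers $U_l$ with $l\ge i$. So the first parts sum over the pool to at most $2L_ix_s$. The absolute values of the third parts sum to at most $\omega_s$. This proves the first claim.

An entry decreases by at most $\omega_s$ plus the pushes on drains of level at least $i$ since the previous Read step. Since the opponent is bounded, these pushes total at most $C\sum_{l\ge i}a_l+|J|\eta$ over the play. This gives (7). ∎

Next, consider the distance of the smallest entry of pool $i$ below zero, taken to be zero if no entry is negative. It starts at zero, grows by at most $\delta_i$ in all Read steps together, and falls by $\rho_{i,s}$ in each Pour step. A complete Drain step or a Restart step does not increase it. Hence
$$\sum_s\rho_{i,s}\le\delta_i.\tag{8}$$

In a round that counts towards $A$, we have $L_ip_s\le\Delta_i$ for every $i$. So pool $i$ receives exactly $L_ip_s$, and each of its $R^i$ entries receives at most $\rho_{i,s}$. By (8),
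$$L_iA\le R^i\delta_i\qquad\text{for every } i.\tag{9}$$

Adding up the costs of steps 2 and 3 gives
$$P\le A+\frac X{4C}+\sum_i\big(\delta_i+R^{i-1}a_i\big).\tag{10}$$

The opponent could try to prepare an overshoot at level $i$ gradually, during rounds that belong to lower levels. The next lemma limits this. The fewer negative entries remain in a pool, the faster pouring lifts them, and the more draining the opponent needs to hold them down.

**Lemma 13 (Cost of Draining).** *For every level $i$,*
$$a_i\ln B\le\frac{2BL_i}{R^i}X_i+8C\delta_i+O(E).$$

*Proof.* Let $y_1\le\dots\le y_{R^i}$ be the sorted entries of pool $i$, and define
$$\Phi:=\sum_{k=1}^{R^i}\frac{\max\{y_k,0\}}{\max\{k,\ R^i/B\}}.$$
This potential starts at zero, is never negative, and is not changed by pouring.

In a Read step, apply the decreases first. They do not increase $\Phi$. Then apply the increases. No sorted entry falls, and by Lemma 12 the sorted entries rise by at most $2L_ix_s+\omega_s$ in total. If $z$ entries are negative afterwards, only ranks above $z$ contribute. So $\Phi$ grows by at most
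$$\frac{2L_ix_s}{\max\{z,\ R^i/B\}}+\omega_s.\tag{11}$$
There are three kinds of rounds.

If $i_s>i$, the pool is replaced and the round ends with $\Phi=0$. The net change is not positive.

If $i_s<i$, then $\Delta_i>L_ip_s$, so $z\ge1$. The Pour step distributes $L_ip_s\ge L_ix_s/(4C)$ among at most $z$ entries. Thus $z\rho_{i,s}\ge L_ix_s/(4C)$, and (11) is at most $8C\rho_{i,s}+\omega_s$.

If $i_s=i$, then (11) is at most $2BL_ix_s/R^i+\omega_s$. The Drain step replaces every $y_k$ by $\max\{y_k-a,0\}$. It lowers each entry of rank at least $R^{i-1}$ by exactly $a$. Since $R^i/B$ is an integer and at least $R^{i-1}$, the potential falls by at least
$$a\sum_{k=R^i/B}^{R^i}\frac1k\ \ge\ a\ln B.$$

Summing over all rounds and using (8) proves the lemma. ∎

*Proof of Theorem 5.* It remains to prove part 2. Put $b_i:=BL_iX_i/R^i$. Since $\ln B\ge16C^2$, Lemma 13 gives
$$Ca_i\le\tfrac12(b_i+\delta_i)+O(E).\tag{12}$$
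Substituting this into (7) and solving for $\delta_i$ yields
$$\delta_i\le b_i+\sum_{l>i}(b_l+\delta_l)+O(E).$$
By downward induction on $i$, and because $2^{l-i}L_l=L_i$,
$$\delta_i\le\sum_{l\ge i}2^{l-i}b_l+O(E)=BL_i\sum_{l\ge i}\frac{X_l}{R^l}+O(E).\tag{13}$$

Now (9) gives $A\le B\sum_{l\ge i}R^{i-l}X_l+O(E)$ for each $i$. We add these $d$ inequalities. Each $X_l$ receives a total coefficient of at most $2B$, so
$$A\le\frac{2B}dX+O(E)=\frac X{8C}+O(E).$$

By (12) and (13), both $\delta_i$ and $a_i$ are at most $B2^dX/R^i+O(E)$. Therefore
$$\sum_i\big(\delta_i+R^{i-1}a_i\big)\le\frac{2dB2^d}RX+O(E)=\frac X{8C}+O(E).$$
Inserting the last two bounds into (10) gives $P\le X/(2C)+O(E)$.

The opponent is bounded, so $X\le CP+|J|\eta\le X/2+O(E)$. Hence $X=O(E)$, and then $P$ and all $a_i$ are $O(E)$. Including trims, the player's total push is at most $3(P+\sum_ia_i)=O(E)$. Using boundedness once more, we obtain
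$$M\le K_0E=K_0(|F|+|J|)\,\eta+K_0M/n$$
for an integer $K_0\ge1$ that does not depend on $n$.

Fix $n:=2K_0$. Then $M\le2K_0(|F|+|J|)\eta$, and the theorem holds with $K:=2K_0(|F|+|J|)$. ∎

## 5 Discussion

We asked whether the tolerance $\varepsilon$ in the limit-computable agent of [LH15b] can be removed by choosing the machine and the tie-breaking rule well. For the finite-lifetime agent it cannot. For geometric discounting, any given machine fails for all but finitely many computable discount factors. With a fixed order on actions, the $\Delta^0_3$ bound for finite lifetimes is attained on every machine. Our lower bounds are for Turing reducibility, whereas those of [LH15b] are for many-one reducibility.

It follows that exact ties occur in every universal mixture. If only finitely many pairs $(m,h)$ with $|h|<m$ had an argmax tie, then $\emptyset'$ and a finite table would compute a version of $\mathrm{AIXI}_{\mathrm{LT}}$, contrary to Theorem 8.

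Randomization does not help either. A stochastic policy that is optimal at every history gives positive probability only to maximizers. If its action probabilities are limit computable, then $\emptyset'$ can find an action of positive probability, which yields a deterministic limit-computable optimal policy. So the statements about limit computability in Theorems 8 and 10 extend to stochastic policies. This separates universal mixtures from the reflective-oracle mixtures of [LTF16].

The results have three limitations. First, the number $N$ in Theorem 10 depends on the machine, and the theorem does not decide whether a particular discount factor is an exception. Second, the histories in our proof need not be ones that AIXI would reach by its own actions. Third, Lemma 6 needs $\xi$ to contain each environment as a summand, so the proof does not cover semimeasures that are merely dominant (see [WSH11] for this distinction).

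We also leave open the finite-lifetime agent with the iterative value function. There each lifetime $m$ uses only the probabilities of histories of length $m$, so different lifetimes do not share the controls on which our game depends.

## References

[Ars81] Marat M. Arslanov. On some generalizations of a fixed point theorem. *Soviet Mathematics (Iz. VUZ)*, 25(5):1–10, 1981.

[BB75] Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28(2):125–155, 1975.

[BL17] George Barmpalias and Andrew Lewis-Pye. Differences of halting probabilities. *Journal of Computer and System Sciences*, 89:349–360, 2017. arXiv:1604.00216.

[Hut05] Marcus Hutter. *Universal Artificial Intelligence: Sequential Decisions Based on Algorithmic Probability*. Springer, 2005.

[Joc89] Carl G. Jockusch, Jr. Degrees of functions with no fixed points. In *Logic, Methodology and Philosophy of Science VIII*, pages 191–201. North-Holland, 1989.

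[JS72] Carl G. Jockusch, Jr. and Robert I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, 173:33–56, 1972.

[Lei16] Jan Leike. *Nonparametric General Reinforcement Learning*. PhD thesis, Australian National University, 2016. arXiv:1611.08944.

[LH15a] Jan Leike and Marcus Hutter. Bad universal priors and notions of optimality. In *Conference on Learning Theory*, pages 1244–1259, 2015.

[LH15b] Jan Leike and Marcus Hutter. On the computability of AIXI. In *Uncertainty in Artificial Intelligence*, 2015. arXiv:1510.05572.

[LH18] Jan Leike and Marcus Hutter. On the computability of Solomonoff induction and AIXI. *Theoretical Computer Science*, 716:28–49, 2018.

[LTF16] Jan Leike, Jessica Taylor, and Benya Fallenstein. A formal solution to the grain of truth problem. In *Uncertainty in Artificial Intelligence*, 2016. arXiv:1609.05058.

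[MMSV10] Andrej Muchnik, Ilya Mezhirov, Alexander Shen, and Nikolay Vereshchagin. Game interpretation of Kolmogorov complexity. arXiv:1003.4712, 2010.

[Sch86] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[WSH11] Ian Wood, Peter Sunehag, and Marcus Hutter. (Non-)equivalence of universal priors. In *Solomonoff 85th Memorial Conference*, pages 417–425. Springer, 2011. arXiv:1111.3854.
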